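# Dropping One Intervention Has an Exponential Cost in Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) estimate domain counterfactuals with invertible latent causal models in which few mechanisms change between domains. They show that a model with $r$ intervened variables has an equivalent canonical form, again with $r$ intervened variables. We determine what it costs to use fewer when small errors are allowed. For every $r\ge2$ we give a linear Gaussian model with $r$ intervened variables and $r+2$ domains. Among all nonlinear models with fewer intervened variables and an $L$-Lipschitz generator, the best joint error in data fit and counterfactuals is $\Theta(1/\log L)$. Thus accuracy $\varepsilon$ takes $L=e^{\Theta(1/\varepsilon)}$, whether we drop one intervention or all but one. The error is also an inverse power of $\log L$ for almost every model whose domains, at least $r+2$ in number, shift and rescale $r$ noise variables. In contrast, for linear models with fixed noise scales, one intervention achieves an error that is polynomially small in $L$.

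## 1 Introduction

A domain counterfactual (DCF) translates an observation into another domain while holding its exogenous noise fixed. Zhou et al. (2024) study this query for invertible latent domain causal models (ILDs), which combine a shared mixing function with one latent structural causal model (SCM) per domain. Their method fits the data while allowing only $k$ mechanisms to change. Their error bound grows with $k$ and with a Lipschitz constant, so it favors keeping both small.

Suppose that the ground truth has $r$ intervened variables. Their canonical form shows that nothing is lost in expressivity when $k\ge r$. Their theory does not say what is attainable when $k<r$. This case matters because $r$ is unknown, and in one of their simulations the smallest counterfactual error occurs at $k=1$, although $r=2$. Counting dimensions does not settle the issue, since a nonlinear mixing function can wind one latent axis through many observed directions. We therefore ask: "How irregular must an ILD be to reproduce the data and the counterfactuals with too few interventions?"

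Our contributions are the following.

- **C1** We prove a lower bound of order $1/\log L$ for an explicit Gaussian ground truth and every $k<r$. A polylogarithmic lower bound holds for almost all location–scale interventions.
- **C2** We construct canonical ILDs with a single intervention that attain the rate $1/\log L$ on the explicit example.
- **C3** We show that changes of scale cause the obstruction in linear models. Without them, one intervention suffices at polynomial cost.

**Notation.** We write $m$ for the dimension, $N$ for the number of domains, $\gamma=\mathcal N(0,I_m)$ and $[n]=\{1,\dots,n\}$. The $j$-th output of $f$ is $[f]_j$, pushforward is $f_\#$, and $\odot$ is the coordinatewise product. We identify a density with its measure, and $\|\cdot\|_1$ is the total variation norm. Constants $c,C>0$ depend only on the ground truth and may change from line to line.

**Table 1.** Best error with $1\le k<r$ interventions and an $L$-Lipschitz generator. For $k\ge r$ the error is zero at a constant $L$.

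| Ground truth (Definition 3) | Lower bound | Upper bound |
|---|---|---|
| Doubling | $c/\log L$ | $C/\log L$ |
| Almost every location–scale, $N\ge r+2$ | $c(\log L)^{-(r+2)}$ | $C(\log L)^{-1/(3N+3)}$ |
| Fixed-scale | none | $CL^{-c}$ |

## 2 Sparse Approximation of Invertible Latent Domain Causal Models

### 2.1 ILD Model

We use the model of Zhou et al. with continuous maps. A homeomorphism $f$ of $\mathbb R^m$ is *autoregressive* if each $[f(z)]_j$ depends only on $z_{\le j}$ and is strictly monotone in $z_j$.

**Definition 1 (ILD).** An ILD $(g,\mathcal F)$ consists of a homeomorphism $g$ of $\mathbb R^m$ and autoregressive homeomorphisms $\mathcal F=(f_1,\dots,f_N)$. Its domain distributions and DCFs are
$$\hat P_d=(g\circ f_d)_\#\gamma,\qquad \hat T_{dd'}=g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}.$$
Its intervention set is $\mathcal I(\mathcal F)=\{j:[f_d^{-1}]_j\ne[f_1^{-1}]_j\text{ for some }d\}$. It is *canonical* if this set consists of the last indices. We call $g\circ f_1$ its *generator*.

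### 2.2 ILD Approximation Error

Fix a ground truth $(g^*,\mathcal F^*)$ with distributions $P_d$ and DCFs $T_{dd'}$. With uniform domain labels, the counterfactual error of Zhou et al. is
$$d_C=\Big(N^{-2}\sum_{d,d'}\mathbb E_{x\sim P_d}\|\hat T_{dd'}(x)-T_{dd'}(x)\|_2^2\Big)^{1/2}.$$
A model trained by likelihood should also fit the data, so we measure both errors.

**Definition 2 (Sparse Approximation Error).** Let
$$\operatorname{err}(g,\mathcal F)=\max\{d_C,\ \max_d\|\hat P_d-P_d\|_1\}.$$
Let $\mathcal E_k(L)$ be its infimum over all ILDs with $|\mathcal I(\mathcal F)|\le k$ and an $L$-Lipschitz generator.

We constrain $g\circ f_1$ because the Lipschitz constant of $g$ alone can be changed at will by rescaling the latent space.

**Definition 3 (Ground Truth Classes).** Throughout, $g^*\circ f_1^*$ is bi-Lipschitz, $r=|\mathcal I(\mathcal F^*)|$ satisfies $2\le r<m$, and the maps $T_d=(f_1^*)^{-1}\circ f_d^*$ are affine. We distinguish three classes.

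- *Location–scale:* each $T_d$ acts on the intervened coordinates by $x\mapsto e^{\lambda_d}\odot x+b_d$, with $\lambda_d,b_d\in\mathbb R^r$, and fixes the other coordinates.
- *Doubling:* the location–scale model with $N=r+2$ in which $T_{1+a}$ doubles the $a$-th intervened coordinate, for $a\in[r]$, and $T_{r+2}$ adds $1$ to all $r$ of them.
- *Fixed-scale:* the linear part of each $T_d$ is lower triangular with unit diagonal.

Location–scale models allow any causal graph in $f_1^*$. Fixed-scale models include linear Gaussian SCMs whose edge weights and intercepts change while their noise variances stay the same.

The smallest doubling model has $g^*=f_1^*=\mathrm{Id}$ and four Gaussian domains in $\mathbb R^3$. Its DCFs from the first domain are
$$x\mapsto(x_1,2x_2,x_3),\qquad x\mapsto(x_1,x_2,2x_3),\qquad x\mapsto(x_1,x_2+1,x_3+1).$$

## 3 The Cost of Using Too Few Interventions

### 3.1 Domain Counterfactual Error Lower Bound

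**Theorem 1 (Exponential Cost of Dropping an Intervention).** Let $k<r$ and $L\ge2$.

(a) For a doubling model, $\mathcal E_k(L)\ge c/\log L$.

(b) If $N\ge r+2$, then for Lebesgue-almost every choice of $(\lambda_d,b_d)_{d=2}^N$, the location–scale model satisfies $\mathcal E_k(L)\ge c(\log L)^{-(r+2)}$.

The proof is in Appendix B.3. The approximating model needs no smoothness, and no bound is placed on its inverse maps or on $f_2,\dots,f_N$. If it fits the data exactly, the bound applies to $d_C$ alone. If its generator is composed of layers with bounded Lipschitz constants, part (a) says that error $\varepsilon$ takes $\Omega(1/\varepsilon)$ layers, regardless of their width.

The proof rests on a self-similarity. Restricting one true variable to a small bin has the same effect as applying a sequence of DCFs, and DCFs preserve the ordered structure of the latent axes. Hence knowing the bin of one true variable cannot shorten the best description of another by intervals of a latent axis. Two partitions of a line into many intervals are always strongly dependent, however. It follows that each intervened latent variable can resolve only one true variable. Approximation errors enter this argument multiplied by a description length, which is $O(\log L)$.

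### 3.2 Canonical ILD Models with One Intervention

**Theorem 2 (Approximation with One Intervention).** For all sufficiently large $L$:

(a) For a doubling model, $\mathcal E_1(L)\le C/\log L$.

(b) For every location–scale model, $\mathcal E_1(L)\le C(\log L)^{-1/(3N+3)}$.

(c) For every fixed-scale model, $\mathcal E_1(L)\le CL^{-c}$.

These bounds are attained by canonical ILDs in which $g$, all $f_d$ and all their inverses are also $L$-Lipschitz.

The proof is in Appendix B.5. We choose a finite set of affine maps that is almost invariant under the true DCFs. We list it along one latent axis, in an order that the DCFs preserve. A tiny monotone displacement along this axis then changes which affine map the mixing function applies.

**Corollary 1 (Sharp Rate).** For a doubling model and every $1\le k<r$, we have $\mathcal E_k(L)=\Theta(1/\log L)$.

The simulation with $r=2$ mentioned in the introduction has a fixed-scale ground truth, so it lies in the polynomial regime.

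## 4 Related Work

**Causal Representation Learning.** The closest work is Zhou et al. (2024), from which we take the model, the counterfactual error and the canonical form. Their Theorem 1 also asserts that counterfactually equivalent ILDs have equally many interventions. This assertion fails in general (Example 1), and we do not use it. Lachapelle et al. (2022), Kong et al. (2022) and Shrestha and Fu (2025) study what sparse or partial changes identify under exact distribution matching. We instead ask what an overly sparse model can represent approximately. We know of no earlier lower bound for this problem.

**Counterfactual Generation.** Nasr-Esfahany et al. (2023) and Chen and Du (2025) identify counterfactuals in bijective and triangular models. Dance and Bloem-Reddy (2024) describe coherent counterfactual maps as cocycles. Braun et al. (2026) describe their ambiguity by a symmetry group and test structural classes using covariates. Our lower bound must also allow an unknown nonlinear change of coordinates.

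**Lipschitz Generative Models.** Koehler et al. (2021) and Verine et al. (2022) prove lower bounds for flows using a single distribution that is hard to generate at a given size or Lipschitz constant. Each domain in our example is a fixed Gaussian, which is generated exactly at constant $L$.

**Sources of the Techniques.** Our description cost is a version of the deterministic information bottleneck (Strouse and Schwab, 2017), restricted to intervals. The idea that an order on a product must favor one coordinate appears in Fishburn and Graham (1993). Our construction uses almost invariant sets (Følner, 1955) and the Rosenblatt (1952) transform. Its mixing function follows the spirit of Anosov and Katok (1970) and Hyvärinen and Pajunen (1999). Følner sets for the group generated by $x\mapsto2x$ and $x\mapsto x+1$ are exponentially large (Coulhon and Saloff-Coste, 1993). This suggests the rate in Theorem 1 but does not imply it, because approximate DCFs need not satisfy any group relations.

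## 5 Conclusion

For the ground truths studied here, the canonical form can be compressed to one intervention with arbitrarily small error. The Lipschitz cost is polynomial when noise scales are fixed. When scales change, removing even one intervention can have an exponential cost, and $1/\log L$ is the exact rate for a simple Gaussian family. Appendix C describes the limits of these results.

# Appendix

## A Discussion of the ILD Model

**Normal form.** Compose every mixing function on the left with $(g^*\circ f_1^*)^{-1}$. This preserves total variation and changes $L$ and $d_C$ by bounded factors. We may therefore assume
$$g^*=\mathrm{Id},\qquad f_d^*=T_d,\qquad P_d=(T_d)_\#\gamma,\qquad T_{dd'}=T_{d'}T_d^{-1}.$$
We write $p_d$ for the Gaussian density of $P_d$.

**Counterfactuals in noise coordinates.** If $f$ is autoregressive, then $[f]_{\le j}$ is a continuous bijection of $\mathbb R^j$, and hence a homeomorphism. Consequently, autoregressive maps form a group. For an ILD with generator $G$,
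$$G^{-1}\circ\hat T_{1d}\circ G=f_1^{-1}\circ f_d.\tag{1}$$
This map is autoregressive and fixes every coordinate outside $\mathcal I(\mathcal F)$. It remains autoregressive if those coordinates are moved to the front.

**Example 1 (Equivalent ILDs with Different Sparsity).** Take $g=f_1=\mathrm{Id}$ and $f_2(z)=z+\mathbf 1$. Alternatively, take $f_1'=\mathrm{Id}$, $f_2'(z)=z+\sqrt m\,e_m$, and an orthogonal $g'$ with $g'(e_m)=\mathbf 1/\sqrt m$. The two ILDs have the same distributions and DCFs. The first has $m$ interventions and the second has one.

## B Proofs and Auxiliary Results

In B.1–B.3 we fix an ILD with $k<r$ interventions, an $L$-Lipschitz generator $G$, and error $\delta$.

### B.1 Auxiliary Lemmas for the Lower Bound

A *word* is a product $A=S_\ell\cdots S_1$ of maps $T_d^{\pm1}$. Its *partial products* are the maps $S_i\cdots S_1$. We write $\hat A$ for the same word in the maps $\hat T_{1d}^{\pm1}$.

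**Lemma 1 (Transport of Test Densities).** Let $u\ge0$ be Lipschitz with compact support, and let $\mathcal K$ be a compact set of invertible affine maps. If $A$ is a word of length $\ell$ with partial products in $\mathcal K$, then
$$\|\hat A_\#u-A_\#u\|_1\le C_{u,\mathcal K}\,\ell\delta.$$

*Proof.* First take one letter $S=T_{dd'}$, with $\hat S=\hat T_{dd'}$. The function $h=(u/p_d)\circ S^{-1}$ is bounded and Lipschitz, and
$$u=(h\circ S)P_d,\qquad S_\#u=hP_{d'},\qquad \hat S_\#\big((h\circ\hat S)P_d\big)=h\,\hat S_\#P_d.$$
Since $\hat S_\#\hat P_d=\hat P_{d'}$, we have $\|\hat S_\#P_d-P_{d'}\|_1\le2\delta$. Thus
$$\|\hat S_\#u-S_\#u\|_1\le\mathbb E_{P_d}|h\circ S-h\circ\hat S|+2\|h\|_\infty\delta\le\big(N\operatorname{Lip}(h)+2\|h\|_\infty\big)\delta.$$
Apply this bound to $S_i$ and the density $(S_{i-1}\cdots S_1)_\#u$. These densities have uniformly bounded supports and Lipschitz constants. The errors add, because pushforward does not increase $\|\cdot\|_1$. ∎

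**Lemma 2 (Two Interval Partitions).** Fix a probability measure $\mu$ on $\mathbb R$ and two finite partitions into intervals. The intersections $E\cap E'$, with one interval from each partition, that satisfy $\mu(E\cap E')<t\min\{\mu(E),\mu(E')\}$ have total mass at most $2t$.

*Proof.* Each nonempty $E\cap E'$ is the rightmost piece of $E$ or of $E'$ in the common refinement. Otherwise both intervals would contain a point to its right, and the smaller of these points would lie in both. Charge each intersection to an interval whose rightmost piece it is. Each interval is charged at most once, and by at most $t$ times its mass. ∎

**Lemma 3 (Short Words in Generic Models).** For almost every location–scale model with $N\ge r+2$, the following holds. Let $A$ be a location–scale map of the intervened coordinates. For each $\zeta\in(0,1)$, some word of length $O(\zeta^{-r-1})$ has parameters within $O(\zeta)$ of those of $A$. Its partial products lie in a compact set independent of $\zeta$.

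*Proof.* Call words with these bounds on length and partial products *short*. Inverses of short words are short, as are products of boundedly many.

Almost surely $\lambda_2,\dots,\lambda_{r+1}$ form a basis of $\mathbb R^r$. Let $\alpha$ be the coordinate vector of $\lambda_{r+2}$ in this basis. By Schmidt (1964), for almost every $\alpha$ and every $s>0$, the box discrepancy of $\alpha,2\alpha,\dots,n\alpha$ modulo $1$ is $O(n^{-1+s})$. Hence the first $O(\zeta^{-r-1})$ multiples meet every cube of side $\zeta$. In particular, the log-scales of words are dense in $\mathbb R^r$.

The commutator of $T_2$ and $T_3$ is translation by a vector $v$, which almost surely has no zero coordinate. Conjugating it by a word with log-scale $\lambda$ gives translation by $e^\lambda\odot v$. These vectors span $\mathbb R^r$, so the words include a full lattice of translations.

Consider the maps whose log-scale lies in the half-open parallelepiped of the basis and whose offset lies in a bounded fundamental cell of this lattice. Starting from the identity, repeatedly multiply on the left by $T_{r+2}$ and return to this set. The return takes boundedly many letters: first correct the scale with $T_2,\dots,T_{r+1}$, and then correct the offset with the lattice. After $n$ rounds the log-scale has coordinates $n\alpha\bmod1$. Short words therefore attain any log-scale within $O(\zeta)$, uniformly over bounded sets of targets.

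Every vector in a bounded set equals $e^\lambda\odot v-e^{\lambda'}\odot v$ for bounded $\lambda,\lambda'$. So conjugation gives short translations within $O(\zeta)$ of any such vector. To approximate $A$, first match its scale and then its offset. ∎

### B.2 The Entropy Obstruction

Set $t=1/(4r^3)$ and fix a power of two $M>4t^{-r}$. Put $Q=M^2$ and $\theta=1/(40r^3Q^2)$. The indices $a,b$ below range over the $r$ truly intervened coordinates.

Let $U_i,U_i'$, for $i\in[m]$, be independent and uniform on $[0,1)$. Define
$$X_i=U_i+U_i',\qquad V_a=(\lfloor MU_a\rfloor,\lfloor MU_a'\rfloor),\qquad Z=G^{-1}(X).$$
Each $X_i$ has the tent density $\tau(x)=(1-|x-1|)_+$, and each label $V_a$ is uniform on $Q$ values. The variable $\xi_a=MX_a-V_{a,1}-V_{a,2}$ has density $\tau$ and is independent of $V_a$. Hence the subprobability density $u_{a,v}$ of $X$ on $\{V_a=v\}$ is Lipschitz with compact support.

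Let $A_{b,v}$ replace $x_b$ by $(x_b+v_1+v_2)/M$ and fix the other coordinates. Then
$$\operatorname{Law}(A_{b,v}X,V_a)=\operatorname{Law}(X,V_a\mid V_b=v)\qquad(a\ne b).\tag{2}$$

**Proposition 1 (Entropy Obstruction).** Suppose that for every $b,v$ there is an autoregressive $\Psi_{b,v}$ that fixes the coordinates outside $\mathcal I(\mathcal F)$ and satisfies
$$\|\operatorname{Law}(\Psi_{b,v}Z,V_a)-\operatorname{Law}(Z,V_a\mid V_b=v)\|_1\le\eta\qquad\text{for all }a\ne b.\tag{3}$$
If $\delta$ is below a sufficiently small constant, then $\eta\ge c/\log L$.

*Proof.* Write $Z=(Z_0,Z_1,\dots,Z_k)$. The block $Z_0$ contains the model's unintervened coordinates, and $Z_1,\dots,Z_k$ are the others in their original order. The symbols $Z_{<j}$ and $Z_{\le j}$ include $Z_0$.

For a label $V$ with indicator vector $e_V$, define
$$\operatorname{Risk}(V\mid Y)=\inf_\rho\mathbb E\|e_V-\rho(Y)\|_2^2,$$
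where $\rho$ takes values in the probability simplex. The loss lies in $[0,2]$. If $Y$ is a function of $Y'$, orthogonality gives
$$\operatorname{Risk}(V\mid Y)-\operatorname{Risk}(V\mid Y')=\mathbb E\|\mathbb P(V=\cdot\mid Y')-\mathbb P(V=\cdot\mid Y)\|_2^2.\tag{4}$$

Take $n=\lceil C_0L^2\rceil\ge1/\theta$, where $C_0$ is a large constant. A *cut* at level $j\in[k]$ is a measurable function $\Pi(z_{\le j})\in[n]$ whose level sets in $z_j$ are intervals for every fixed $z_{<j}$. We assume
$$\eta\log n\le\theta^2/4\tag{5}$$
and derive a contradiction.

**Step 1: A grid loses little information.** We claim that, for every $a$ and $j$, some cut $\Pi^\circ$ satisfies
$$\operatorname{Risk}(V_a\mid Z_{<j},\Pi^\circ)\le\operatorname{Risk}(V_a\mid Z_{\le j})+\theta.\tag{6}$$
Put $h_v=u_{a,v}/p_1$. The law of $(Z,V_a)$ is $h_v(Gz)\,(G^{-1}_\#P_1)(dz)$, and $\|G^{-1}_\#P_1-\gamma\|_1\le\delta$. Replacing this law by the finite measure $h_v(Gz)\gamma(dz)$ changes both risks by $O(\delta)$.

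Let $\omega_v(z_{\le j})$ be the Gaussian integral of $h_v\circ G$ over the later coordinates. The vector $\omega$ is $CL$-Lipschitz. The local loss $\sum_v\omega_v\|e_v-\rho\|_2^2$ is $2$-Lipschitz in $\omega$ for the $\ell^1$ norm, uniformly in $\rho$.

Round $z_j$ to the nearest point $z_j'$ of an evenly spaced $n$-point grid on $[-\sqrt n,\sqrt n]$. Using the predictor that is optimal at $(z_{<j},z_j')$ increases the local loss by at most $CL|z_j-z_j'|$. The Gaussian mean of this quantity is $O(L/\sqrt n)$. For large $C_0$ and small $\delta$, this proves (6).

**Step 2: A stable invariant.** Put $\beta=(\log n)/\theta$. For a joint law $\mu$ of a point $Z$ and a label $V$, define
$$\operatorname{Cost}_j(\mu)=\inf_\Pi\big\{H(\Pi\mid Z_{<j})+\beta\operatorname{Risk}(V\mid Z_{<j},\Pi)\big\},$$
where $H$ is Shannon entropy and $\Pi$ ranges over cuts at level $j$. Applying $\Psi_{b,v}$ to $Z$ does not change this cost. Indeed, it transforms $Z_{<j}$ bijectively, and composition with it permutes the cuts.

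The conditional entropy is the infimum of $\mathbb E[-\log q(\Pi\mid Z_{<j})]$ over probability kernels $q$. Replacing $q$ by $(1-\theta)q+\theta/n$ increases the loss by at most $2\theta$ and bounds it by $\log(n/\theta)\le2\log n$. So $\|\mu-\mu'\|_1\le\eta$ and (5) imply
$$|\operatorname{Cost}_j(\mu)-\operatorname{Cost}_j(\mu')|\le2\theta+2\eta\log n+2\beta\eta\le3\theta.\tag{7}$$

**Step 3: An efficient cut ignores the other labels.** Fix $j$. Let $\mathcal C_a$ be the cost of $(Z,V_a)$, and choose a cut $\Pi_a$ that attains it within $\theta$. For $b\ne a$, equations (3) and (7) show that the cost conditional on $V_b=v$ is at least $\mathcal C_a-3\theta$. Use $\Pi_a$ for each of these conditional laws and average over $v$:
$$\begin{aligned}\mathcal C_a-3\theta&\le H(\Pi_a\mid Z_{<j},V_b)+\beta\operatorname{Risk}(V_a\mid Z_{<j},\Pi_a,V_b)\\&\le\mathcal C_a+\theta-I(\Pi_a;V_b\mid Z_{<j}).\end{aligned}$$
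Thus the conditional mutual information satisfies
$$I(\Pi_a;V_b\mid Z_{<j})\le4\theta.\tag{8}$$
Comparing $\Pi_a$ with $\Pi^\circ$, whose entropy is at most $\log n=\beta\theta$, also gives
$$\operatorname{Risk}(V_a\mid Z_{<j},\Pi_a)\le\operatorname{Risk}(V_a\mid Z_{\le j})+3\theta.\tag{9}$$

**Step 4: Each level resolves at most one label.** Let $\pi_a(Y)$ denote $\mathbb P(V_a=v\mid Y)$ evaluated at $v=V_a$. Put $y_{a,j}=Q\pi_a(Z_{\le j})$.

Fix $a\ne b$. Equations (4) and (9) give
$$\mathbb E|\pi_a(Z_{\le j})-\pi_a(Z_{<j},\Pi_a,\Pi_b)|^2\le3\theta.$$
Pinsker's inequality and (8), with $a$ and $b$ exchanged, give
$$\mathbb E|\pi_a(Z_{<j},\Pi_b)-\pi_a(Z_{<j})|^2\le2\theta.$$
Both differences are at most $1/Q$, except with probability $5\theta Q^2$.

Let $p_{a|b}$ be the conditional probability of the realized value of $\Pi_a$ given $(Z_{<j},\Pi_b)$. Then
$$\pi_a(Z_{<j},\Pi_b)\ge p_{a|b}\,\pi_a(Z_{<j},\Pi_a,\Pi_b).$$
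If $p_{a|b}\ge t$ and both differences are at most $1/Q$, we obtain $y_{a,j}\le(y_{a,j-1}+1)/t+1$. Since $t\le1/3$, this implies
$$y_{a,j}+2\le(y_{a,j-1}+2)/t.\tag{10}$$

Lemma 2, applied conditionally on $Z_{<j}$, shows that $\max\{p_{a|b},p_{b|a}\}\ge t$ except with probability $2t$. Take a union bound over pairs and levels. Outside an event of probability at most $r^3(t+5\theta Q^2)=3/8$, at most one index $a$ violates (10) at each level. Since $k<r$, some index then satisfies (10) at every level.

**Step 5: Every label must be resolved.** The maps in (3) fix $Z_0$. Hence $\mathbb E\sum_v|\mathbb P(V_a=v\mid Z_0)-1/Q|\le\eta$ for every $a$, and $y_{a,0}\le2$ except with probability $\eta Q$.

The full vector $Z$ is a bijective function of $X$. By Bayes' rule,
$$y_{a,k}=M\tau(\xi_a)/\tau(X_a)\ge M\tau(\xi_a).$$
Thus $y_{a,k}\ge Mt$ except with probability $t^2$.

All the exceptional events together have probability at most $3/8+r\eta Q+rt^2<1$. Outside them, the index from Step 4 satisfies
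$$Mt\le y_{a,k}\le4t^{-k}\le4t^{-(r-1)}.$$
This contradicts the choice of $M$. So (5) fails, and $\log n=O(\log L)$ finishes the proof. ∎

### B.3 Proof of Theorem 1

We may assume that $\delta$ is below the constant in Proposition 1.

(a) Let $D_b$ double coordinate $b$, and let $S=T_{r+2}$. Then $D_bSD_b^{-1}S^{-1}$ is translation by $e_b$. Since $M$ is a power of two, each $A_{b,v}$ is a fixed word. By (1), the map $\Psi_{b,v}=G^{-1}\hat A_{b,v}G$ is autoregressive and fixes the required coordinates. Apply Lemma 1 to the finitely many densities $u_{a,v'}$ and use (2). This gives (3) with $\eta=C\delta$, so $\delta\ge c/\log L$.

(b) Use the words from Lemma 3 in place of $A_{b,v}$. Changing an affine map by $O(\zeta)$ changes its pushforward of a compactly supported Lipschitz density by $O(\zeta)$ in $\|\cdot\|_1$. Thus (3) holds with $\eta=C(\zeta^{-r-1}\delta+\zeta)$. Take $\zeta=c'/\log L$ with $c'$ small. Proposition 1 gives $\delta\ge c(\log L)^{-(r+2)}$. ∎

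### B.4 Construction of a Canonical ILD

We use the following elementary fact, which follows by back substitution. If a triangular map is $\Lambda$-Lipschitz and each output increases in its own variable with slope at least $1/\Lambda$, then the map is a bijection with a $(2\Lambda)^C$-Lipschitz inverse.

**Lemma 4 (Lipschitz Rosenblatt Transform).** Let $\rho:\mathbb R^m\to[1/\Lambda,\Lambda]$ be $\Lambda$-Lipschitz, with $\int\rho\,d\gamma=1$. Some autoregressive map sends $\gamma$ to $\rho\gamma$, and both it and its inverse are $(2\Lambda)^C$-Lipschitz.

*Proof.* Let $\Phi$ be the standard normal distribution function. Let $\rho_j$ be the Gaussian integral of $\rho$ over the coordinates after $j$. It obeys the same bounds as $\rho$. The map with outputs $\Phi^{-1}(F_j)$, where
$$F_j(z)=\frac1{\rho_{j-1}(z_{<j})}\int_{-\infty}^{z_j}\rho_j(z_{<j},s)\Phi'(s)\,ds,$$
sends $\rho\gamma$ to $\gamma$.

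The function $\iota=\Phi'\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. The numbers $F_j$ and $1-F_j$ are within a factor $\Lambda^2$ of $\Phi(z_j)$ and $1-\Phi(z_j)$, respectively. So $\iota(F_j)$ is within that factor of $\Phi'(z_j)$, and $\partial_j\Phi^{-1}(F_j)\in[\Lambda^{-4},\Lambda^4]$.

Since $\log\rho_j$ is $\Lambda^2$-Lipschitz, for $i<j$ we have, almost everywhere,
$$|\partial_iF_j|\le2\Lambda^2\min\{F_j,1-F_j\}\le C\Lambda^2\iota(F_j).$$
This bounds the remaining derivatives. The inverse of this map is the required one. ∎

Since $r<m$, some coordinate is fixed by every $T_d$. Move it to the front. Every $T_d$ now belongs to the group $\mathcal A$ of affine maps that fix the first coordinate and have a lower triangular linear part with positive diagonal.

**Proposition 2 (From Almost Invariant Weights to ILDs).** Let $\varepsilon$ be sufficiently small and $B\ge1/\varepsilon$. Let $w$ be a finitely supported probability on $\mathcal A$ such that, for every $T=T_{dd'}$,
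$$\sum_A|w(TA)-w(A)|\le\varepsilon,\qquad w\{A:w(TA)=0\}\le\varepsilon^3.\tag{11}$$
Suppose that $1/w(A)$ and all coefficients of $A^{\pm1}$ are bounded by $B$ on the support of $w$. Then some canonical ILD with at most one intervention has error $O(\varepsilon)$, and all its maps and their inverses are $B^C$-Lipschitz.

*Proof.* Here "polynomial" means bounded by $B^C$.

**Step 1: Ordering the support.** Order $\mathcal A$ lexicographically by the list $(A(0),A(e_1),\dots,A(e_m))$. Every element of $\mathcal A$ preserves the lexicographic order on $\mathbb R^m$. Hence $A<A'$ implies $TA<TA'$.

Put $\Delta=\varepsilon/B^2$. For $A$ in the support, place closed intervals $I_A$ of length $(1-\varepsilon^3)w(A)\Delta$ inside $(0,\Delta)$ in this order. Leave equal gaps between and around them, and repeat the arrangement with period $\Delta$.

Define $W(s)=A$ on $I_A+\Delta\mathbb Z$, and interpolate linearly across the gaps. Since $\mathcal A$ is convex, $W(s)\in\mathcal A$. Its diagonal entries lie in $[1/B,B]$. The coefficients of $W(s)^{\pm1}$ and the Lipschitz constant of $W$ are polynomial.

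Within each period, let $\sigma_d$ fix the endpoints and map $I_A$ affinely and increasingly onto $I_{T_dA}$ whenever both intervals exist. Interpolate linearly elsewhere. The order is preserved, so $\sigma_d$ is increasing, and $\sigma_1=\mathrm{Id}$. Each interpolated interval and its image contain a gap, so $\sigma_d^{\pm1}$ have polynomial Lipschitz constants. Write $\Sigma_d(z)=(\sigma_d(z_1),z_2,\dots,z_m)$.

**Step 2: The mixing function.** Choose cubes $\Omega$ and $\Omega'=[-R,R]^m$, with $R=O(\sqrt{\log(1/\varepsilon)})$, such that for all $d,d'$,
$$P_d(\Omega^c)\le\varepsilon^3,\qquad T_{dd'}\Omega+[-1,1]^m\subset\Omega'.$$
Choose a polynomial $K$ with $W(s)^{-1}\Omega'\subset[1-K,K-1]^m$ for all $s$. Let $\bar z$ be the coordinatewise projection of $z$ onto $[-K,K]^m$, and set
$$g_0(z)=W(z_1)(\bar z)+z-\bar z.$$
This triangular map fixes $z_1$, has diagonal slopes in $[1/B,B]$, and has a polynomial Lipschitz constant. Also $\|g_0(z)-z\|_\infty\le D$ for a polynomial $D\ge1$.

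Let $\kappa$ act continuously on each coordinate as the identity on $[-R,R]$, with slope $1/D$ outside. Set $g=\kappa\circ g_0$. Both $g$ and $g^{-1}$ have polynomial Lipschitz constants.

We will take $f_d=\Sigma_d\circ f_1$. The DCFs are then $\hat T_{dd'}=g\Sigma_{d'}\Sigma_d^{-1}g^{-1}$, whatever $f_1$ is. The map $g_0\Sigma_{d'}\Sigma_d^{-1}g_0^{-1}$ moves each coordinate by at most $2D+\Delta$. Conjugating by $\kappa$ gives
$$\|\hat T_{dd'}x-x\|_\infty\le2R+3\qquad\text{for all }x.\tag{12}$$

**Step 3: Counterfactual error.** Fix $T=T_{dd'}$. Call $x$ *good* if $x\in\Omega$ and $x_1\in I_A+\Delta\mathbb Z$ for some $A$ such that $T_d^{-1}A$ and $TA$ are in the support.

For good $x$ we have $g^{-1}(x)=A^{-1}x$. The point $s'=\sigma_{d'}\sigma_d^{-1}(x_1)$ lies in the copy of $I_{TA}$ in the same period. Neither the projection nor $\kappa$ has any effect, so
$$\hat T_{dd'}x=Tx+(s'-x_1)v,\tag{13}$$
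where $v$ is the first column of the linear part of $TA$. The last term has sup norm at most $B\Delta=\varepsilon/B$.

Under each $P_d$, the coordinate $x_1$ is standard normal. Its density has bounded variation, so for every measurable $E\subset[0,\Delta)$,
$$P_d(x_1\in E+\Delta\mathbb Z)=(1+O(\Delta))\,|E|/\Delta.\tag{14}$$
By (11), the bad set has probability $O(\varepsilon^3)$. By (12), the error there is $O(R+\|x\|_2)$. Hölder's inequality bounds its contribution to $d_C^2$ by $O(R^2\varepsilon^3+(\varepsilon^3)^{2/3})$. Hence $d_C=O(\varepsilon)$.

**Step 4: Transport of the distributions.** Consider the DCF from domain $1$ to domain $d$. On the good set, (13) has a triangular Jacobian with determinant $\det(T_d)\,w(T_dA)/w(A)$. The gradient of $\log p_d$ is $O(R)$ on $\Omega'$, and $R\varepsilon/B=O(\varepsilon)$. So on the good set, $(\hat T_{1d}^{-1})_\#P_d$ has density
$$(1+O(\varepsilon))\,p_1(x)\,\frac{w(T_dA)}{w(A)}.$$
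By (14) and (11), the integral of the minimum of this density and $p_1$ is at least
$$\sum_A\min\{w(A),w(T_dA)\}-O(\varepsilon)=1-O(\varepsilon).$$
Therefore
$$\|(\hat T_{1d})_\#P_1-P_d\|_1=O(\varepsilon).\tag{15}$$

**Step 5: The latent SCMs.** Let $\chi$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\Omega$ and $0$ outside $\Omega'$. The measure $g^{-1}_\#(\chi P_1)$ has density
$$q_0(z)=(\chi p_1)(g(z))\det W(z_1).$$
It is supported in $[-K,K]^m$, and its supremum and Lipschitz constant are polynomial.

Let $\gamma_K=\mathcal N(0,K^2I)$, and normalize $q_0+\varepsilon\gamma_K$ to a probability density $q$. Then $\|g_\#q-P_1\|_1=O(\varepsilon)$. The ratio $q/\gamma_K$ is at least $\varepsilon/2$, with polynomial supremum and Lipschitz constant.

Order the latent variables as $(z_2,\dots,z_m,z_1)$. After rescaling by $K$, Lemma 4 gives a map $f_1$, autoregressive in this order, with $(f_1)_\#\gamma=q$ and polynomial Lipschitz constants in both directions. The maps $f_d=\Sigma_d\circ f_1$ are autoregressive, and their inverses differ only in the last output. The ILD is therefore canonical with at most one intervention. Finally, $\hat P_d=(\hat T_{1d})_\#\hat P_1$, so (15) gives $\|\hat P_d-P_d\|_1=O(\varepsilon)$. ∎

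### B.5 Proof of Theorem 2

In each case we construct weights indexed by an integer $n$. We then apply Proposition 2 with the largest $n$ for which all Lipschitz constants, including that of the generator, are at most $L$.

(a) Independently on each intervened coordinate, draw the map $x\mapsto2^i(x+s)$. The integer $i$ satisfies $|i|<n$ and has probability proportional to $(n-|i|)^2$. The offset $s$ is uniform on $2^{-n}\mathbb Z\cap[0,n^32^n)$.

Each $T_{dd'}$ acts on a coordinate as $x\mapsto2^\nu x+b$, with integers $|\nu|\le1$ and $|b|\le2$. Left multiplication sends
$$(i,s)\longmapsto(i+\nu,\ s+2^{-i-\nu}b).$$
The increment of $s$ lies in $2^{-n}\mathbb Z$ and has size at most $2^{n+1}$. So $s$ leaves its range with probability $O(n^{-3})$. Shifting $i$ changes its law by $O(1/n)$ in $\ell^1$, and $i$ leaves its range with probability $O(n^{-3})$. The hypotheses hold with $\varepsilon=C/n$ and $B=e^{Cn}$.

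(b) Write $T_d(x)=\Lambda_dx+b_d$ with $\Lambda_d$ diagonal, and put $\Lambda^i=\prod_d\Lambda_d^{i_d}$ for $i\in\mathbb Z^N$. Let $w$ be the law of
$$x\longmapsto\Lambda^i\Big(x+\sum_{d\in[N]}\sum_{l\in[n]^N}s_{d,l}\,\Lambda^{-l}b_d\Big),$$
where $i\in[n]^N$ and all $s_{d,l}\in[n]$ are independent and uniform.

Left multiplication by $T_d$ replaces $i$ by $i+e_d$ and increases $s_{d,i+e_d}$ by one. This operation on parameters is injective and stays in range with probability $1-O(1/n)$. By the triangle inequality, the first quantity in (11) is $O(1/n)$ for every $T_{dd'}$. It also bounds the second. We may take $\varepsilon=Cn^{-1/3}$ and $B=\exp(Cn^{N+1})$.

(c) In homogeneous coordinates the maps $T_{dd'}$ are unitriangular, so they generate a nilpotent group. Finitely generated nilpotent groups have polynomial growth (Wolf, 1968). Hence the set $\mathcal B_n$ of products of at most $n$ generators has at most $n^C$ elements for $n\ge2$. Expanding such a product shows that its coefficients, and those of its inverse, are $O(n^m)$.

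For some $l<n$ we must have $|\mathcal B_{l+1}|/|\mathcal B_l|\le1+C(\log n)/n$. The uniform weight on $\mathcal B_l$ makes both quantities in (11) $O((\log n)/n)$. For large $n$ we may take $\varepsilon=n^{-1/4}$ and $B=n^C$. ∎

## C Limitations

The results are asymptotic. The constant in Theorem 1 is very small, and we report no experiments. The lower bound concerns the larger of the fit error and the counterfactual error, and its proof needs fit in total variation. The exponents for generic location–scale models do not match, and we do not determine the smallest number of domains that forces an exponential cost.

The constructions in Theorem 2 use one unintervened variable and knowledge of the true DCFs. They establish what a sparse ILD can represent, and do not show that likelihood training finds such a model.
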